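# Weak Instruments and Rate-$n$ Estimation of a Randomly Drawn Peer Effect: A Threshold at Mean Degree One in Unscaled Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Canen and Chadha (2026) report weak peers-of-peers instruments in the unscaled linear-in-means model on Erdős–Rényi networks, and they recommend Anderson–Rubin inference. We determine how far this can be improved when the mean degree $d$ is fixed, errors are Gaussian, and the peer effect is drawn uniformly from an interval of nonzero values.

If $d>1$, no fixed number of instruments built from the network and covariates is strong. The conventional first-stage $F$-statistic is bounded in probability, and the homoskedastic Anderson–Rubin set is the whole line with probability bounded away from zero. Nevertheless, least squares converges at rate $n$, a confidence set with finite-sample coverage has diameter of order $1/n$, and neither order can be improved. If $d\le 1$, the peers-of-peers $F$-statistic diverges, provided covariates affect outcomes, but no estimator attains rate $n$.

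These results rest on a spectral theorem. An independent random number with a bounded density, supported on a compact interval away from zero, lies within $O_p(1/n)$ of an adjacency eigenvalue if and only if $d>1$.

## 1 Introduction

Estimates of peer effects commonly start from the model

$$Y=\alpha\iota+\beta GY+\gamma X+\delta GX+\varepsilon, \tag{1}$$

where $G$ describes the network. The regressor $GY$ is endogenous (Manski, 1993). The usual remedy, due to Bramoullé, Djebbari and Fortin (2009), is to instrument it with the characteristics of peers of peers.

Canen and Chadha (2026), henceforth CC, examine this remedy when $G$ is the unscaled adjacency matrix of an Erdős–Rényi graph. Their bound on the first stage (their Proposition 1) assumes the stability condition $|\beta|\,\|G\|_2<1$. For fixed mean degree and fixed $\beta\neq0$, this condition fails with probability tending to one, because the maximum degree diverges. Their unscaled simulations use fixed mean degree and fixed $\beta$, and they find persistently weak first stages once the mean degree exceeds one. We ask whether other instruments, or other methods, can do better in that setting.

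Our results assume fixed mean degree $d$, Gaussian errors, and a peer effect drawn uniformly from an interval that excludes zero.

First, changing the instruments does not help when $d>1$. Any fixed number of instruments constructed from $(G,X)$ has a bounded conventional $F$-statistic. The homoskedastic Anderson–Rubin (AR) set equals $\mathbb R$ with probability bounded away from zero. When $d\le1$ and covariates affect outcomes, the peers-of-peers $F$-statistic diverges instead.

Second, the information in the data moves in the opposite direction. When $d>1$, ordinary least squares (OLS) has error $O_p(1/n)$, and no estimator has error of smaller order. When $d\le1$, no estimator reaches this order. We also construct a confidence set that attains the optimal order when $d>1$. So the AR sets can be improved from unbounded to diameter of order $1/n$, and no further.

Third, we identify the mechanism. For every $d>1$, and for no $d\le1$, the number $1/\beta$ typically lies within $O(1/n)$ of an eigenvalue of $G$. The outcome is then dominated by eigenvectors that no instrument chosen without knowledge of $\beta$ can anticipate. Proving this spectral statement is the main technical task.

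Section 2 reviews earlier work and Section 3 states the results. Section 4 compares them with the simulations of CC, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Literature

Lee (2002, 2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025) study how network density affects the estimation of peer effects. They work with stable systems and obtain rates no faster than $\sqrt n$. Outside the stability region, the closest analogue of our rate result is the fast convergence of least squares in explosive time series (Anderson, 1959). There it follows from an exponentially growing root, whereas here it depends on the spacing of eigenvalues.

For the limiting eigenvalue distribution of sparse Erdős–Rényi graphs, Bordenave, Sen and Virág (2017) prove that a continuous part exists exactly when $d>1$. Arras and Bordenave (2023) obtain an absolutely continuous part for large $d$. A recent preprint (arXiv:2612.26946) determines the threshold for absolute continuity using Fourier decay of a stationary measure, and the first step of our Lemma 4 is a version of that idea. Results on the limiting distribution cannot exclude gaps of length between $1/n$ and $o(1)$, and our statistical results require excluding them.

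At scale $1/n$, Bourgade, Cipolloni, Henheik, Huang and Knowles (2026) find the full local eigenvalue statistics near a random bulk point when $d\to\infty$. Our Proposition 1 gives only the order of the spacing. However, it holds for every fixed $d>1$ and is not confined to the bulk. We know of no earlier result at this scale in that range.

Our proof uses the cavity recursion (see Bordenave and Lelarge, 2010) and the Fourier decay theorem of Li (2022). The idea of counting rare resonant vertices comes from Aizenman and Warzel (2013).

## 3 Weak Instruments and Information in the Unscaled Model

### 3.1 Model

**Assumption 3.1.**

1. $G$ is the adjacency matrix of an Erdős–Rényi graph on $n$ vertices with link probability $d/n$, where $d>0$ is fixed.
2. The scalars $X_i$ are i.i.d. with mean zero and variance $\sigma_x^2\in(0,\infty)$, and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$.
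3. $\beta$ is uniform on a nondegenerate compact interval contained in $(-1,1)\setminus\{0\}$.
4. $G,X,\varepsilon,\beta$ are independent, and $\theta=(\alpha,\gamma,\delta)'$ is fixed.

Probabilities average over $\beta$ unless stated otherwise. The results therefore describe all peer effects outside a set of small Lebesgue measure, which may depend on $n$. Some exclusion is unavoidable. For example, $I-G/2$ is singular whenever one component is a star with four leaves.

Put $\lambda=1/\beta$ and $R=(G-\lambda I)^{-1}$, which exists almost surely. Let $W=(\iota,X,GX)$, let $P_W$ project onto its columns, and let $M_W=I-P_W$. Solving (1) gives

$$M_WY=-\lambda M_WR\mathbf u,\qquad M_WGY=-\lambda^2M_WR\mathbf u-\lambda M_W\varepsilon, \tag{2}$$

where $\mathbf u=\alpha\iota+(\gamma+\delta\lambda)X+\varepsilon$.

### 3.2 The Spectral Threshold

**Proposition 1 (Distance to the spectrum).** *Let $G$ be as in Assumption 3.1. Let $\lambda$ be independent of $G$, with a bounded density supported in a compact interval $J\not\ni0$.*

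*(i) If $d>1$, then for every fixed $m$ the distance from $\lambda$ to its $m$-th nearest eigenvalue of $G$ is $O_p(1/n)$.*

*(ii) If $d\le1$, then $n\cdot\operatorname{dist}(\lambda,\operatorname{spec}G)\to_p\infty$.*

Part (i) is optimal, because a graph has only $n$ eigenvalues. Together with (2), it implies that $\|M_WGY\|$ has order $n$ rather than $\sqrt n$. The projection of this vector on a direction chosen without knowledge of $\beta$ remains $O_p(\sqrt n)$. This contrast drives the remaining results.

### 3.3 No Instrument Is Strong Above the Threshold

An *instrument matrix* is a measurable function $Z=Z_n(G,X)$ with a fixed number $k$ of columns, such that $M_WZ$ has rank $k$ with probability tending to one. Let $P$ project onto the columns of $M_WZ$, and let $\bar M=M_W-P$. The conventional first-stage statistic and the homoskedastic statistic of Anderson and Rubin (1949) are

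$$F=\frac{\|PGY\|^2/k}{\|\bar MGY\|^2/(n-k-3)},\qquad AR(b)=\frac{\|P(Y-bGY)\|^2}{\|\bar M(Y-bGY)\|^2/(n-k-3)}.$$

Following CC, write $G^{(2)}=G^2-\operatorname{diag}(G^2)$.

**Proposition 2 (Instruments).** *Suppose Assumption 3.1 holds.*

*(i) If $d>1$, every instrument matrix has $F=O_p(1)$. Moreover, for every critical value $c>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(AR(b)\le c\text{ for all }b\in\mathbb R\big)>0 .$$

*(ii) If $d\le1$, $(\gamma,\delta)\neq(0,0)$ and $Z=G^{(2)}X$, then $F\to_p\infty$.*

Part (i) covers network lags of any order, including orders that grow with $n$, as well as centralities and eigenvectors. It does not cover the infeasible optimal instrument, which depends on $\beta$.

### 3.4 The Best Attainable Rate

Let $\hat\beta=(GY)'M_WY/\|M_WGY\|^2$ be the OLS estimator.

**Proposition 3 (Estimation).** *Suppose Assumption 3.1 holds. Let $\tilde\beta$ be any estimator based on $(G,X,Y)$, possibly using the true $(\theta,\sigma)$.*

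*(i) If $d>1$, then $\hat\beta-\beta=O_p(1/n)$.*

*(ii) For every $d>0$ and every sequence $a_n\downarrow0$, $\mathbb P(n|\tilde\beta-\beta|\le a_n)\to0$.*

*(iii) If $d\le1$, then $n|\tilde\beta-\beta|\to_p\infty$.*

### 3.5 Weak-IV Robust Testing

Proposition 2 can be circumvented by letting the instruments depend on the null value. Fix an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_j$. For each $b$, list the basis as $v_1(b),\dots,v_n(b)$ in increasing order of $|1-b\lambda_j|$, breaking ties by a fixed rule. For a level $\alpha_0\in(0,1)$, put $e(b)=M_W(Y-bGY)$ and $c_j=\sqrt{2\log(4j^2/\alpha_0)}$. Define

$$\mathcal C=\Big\{b\in\mathbb R:\ \sqrt{n-3}\,|v_j(b)'e(b)|\le c_j\|e(b)\|\ \text{ for all }j\Big\}.$$

**Proposition 4 (Inference).**

*(i) Let $\varepsilon\sim N(0,\sigma^2I)$ and $n\ge5$. For every fixed undirected network, every $X$, and every parameter value with $I-\beta G$ invertible, $\mathbb P(\beta\in\mathcal C)\ge1-\alpha_0$.*

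*(ii) Under Assumption 3.1 with $d>1$, $\sup_{b\in\mathcal C}|b-\beta|=O_p(1/n)$.*

*(iii) Under Assumption 3.1, let $a_n\downarrow0$. Any confidence set with coverage at least $1-\alpha_0$ has diameter at most $a_n/n$ with probability at most $\alpha_0+o(1)$.*

The set $\mathcal C$ does not require knowing whether the system is stable or whether $d>1$.

## 4 Comparison with Monte Carlo Evidence

We report no new simulations. At $n=2000$ and $\beta=0.95$, Table 2 of CC gives the following first-stage statistics.

| $d$ | 0.25 | 0.5 | 0.75 | 1 | 2 | 5 |
|---|---|---|---|---|---|---|
| $F$ | 45.5 | 87.2 | 70.0 | 26.8 | 0.23 | 0.70 |

The break agrees with Proposition 2. At $\beta=0.4666$ their statistics are already small at $d=0.75$, and we prove no speed for the divergence in part (ii). Their design also fixes $\beta$ and uses uncentered covariates, so the comparison is only illustrative.

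CC attribute weakness at bounded degree to isolated and weakly connected vertices. Under Assumption 3.1, such vertices are most common for $d\le1$, which is where the $F$-statistic diverges.

## 5 Conclusion

Under Assumption 3.1, mean degree one separates two regimes. Above it, all instrument matrices have bounded $F$-statistics, yet the peer effect can be estimated at the optimal rate $n$. At or below it, that rate is unattainable, although the usual instrument passes the first-stage diagnostic when covariates affect outcomes.

These conclusions concern the unscaled model, whose equilibrium at fixed $d$ is unstable under best-response iteration. We do not treat the scaled specification of CC, statistics with network-robust variances, or an individually prescribed $\beta$. The constants in Proposition 1(i) are not explicit.

---

## Supplemental Appendix A: Proofs and Additional Results

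### A.1 Preliminaries

Constants $c,C>0$ may change from line to line, and $\hat\mu$ denotes a characteristic function. We use the following known results.

- **Boole's identity.** For positive $w_j$, the set $\{x:|\sum_j w_j/(\lambda_j-x)|>s\}$ has Lebesgue measure $2\sum_j w_j/s$.
- **Kolmogorov's inequality.** For a finite real measure $\tau$, let $S_\tau(z)=\int(s-z)^{-1}d\tau(s)$. Then $\int_J|S_\tau(x+i\eta)|^{1/2}dx\le C_J\|\tau\|^{1/2}$ for all $\eta\ge0$, with boundary values at $\eta=0$.
- **Esseen's inequality.** For a law $\mu$ and an interval $I$, $\mu(I)\le C|I|\int_{|\xi|\le1/|I|}|\hat\mu(\xi)|\,d\xi$.
- **Li (2022, Theorem 1.5), special case.** Let $A$ be a random element of $SL_2(\mathbb R)$ whose support generates a Zariski dense subgroup, and suppose $\mathbb E\|A\|^{1/2}<\infty$. Let $\nu$ be its stationary law on $\mathbb R\cup\{\infty\}$. For every smooth compactly supported $\chi$ on $\mathbb R$, $|\int e^{i\xi x}\chi\,d\nu|\le C|\xi|^{-c}$.

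Let $N\le n$ be the number of distinct eigenvalues of $G$.

**Lemma 1.** *Fix $G$ and vectors $x,y$, and let $\lambda$ have a bounded density. For $t\ge1$, each of the events*
$$|x'Ry|>t\|x\|\|y\|,\qquad \|Ry\|>t\sqrt N\|y\|,\qquad \|R\|_F>t\sqrt{nN}$$
*has probability at most $C/t$.*

*Proof.* We have $x'Ry=\sum_j w_j/(\lambda_j-\lambda)$ with $\sum_j|w_j|\le\|x\|\|y\|$. Apply Boole's identity to the positive and negative weights separately.

For the other two events, the distance from $\lambda$ to the spectrum exceeds $1/(tN)$ except with probability $C/t$. Restricted to this event, each $(\lambda_j-\lambda)^{-2}$ has expectation at most $CtN$. Markov's inequality completes the proof. ∎

### A.2 Proof of Proposition 1

**Part (ii).** If $d\le1$, the fraction of vertices in components with more than $l$ vertices tends to zero in probability as $n\to\infty$ and then $l\to\infty$. The remaining components contribute a number of distinct eigenvalues bounded in terms of $l$. Hence

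$$N=o_p(n)\qquad(d\le1). \tag{3}$$

Part (ii) follows, since $\mathbb P(\operatorname{dist}(\lambda,\operatorname{spec}G)\le K/n\mid G)\le CKN/n$.

**Part (i).** For the rest of this subsection $d>1$. We will show that $\|R\|_F$ is rarely much smaller than $n$.

The argument has three stages. If $\|R\|_F$ is small, the diagonal of $R$ nearly solves a recursion (Lemma 2). Approximate solutions are smooth down to their accuracy (Lemmas 3–5). This smoothness lets a few added vertices create more resonances than exchangeability allows.

Almost surely $\lambda$ is transcendental, so it is not an eigenvalue of any finite graph. Write

$$g_v=R_{vv}\neq0,\qquad \psi_v=Re_v,\qquad q_v=1+\|\psi_v\|^2,$$

and let $\nu_n$ be the empirical law of the $g_v$. For a law $\nu$, let $\Pi\nu$ be the law of the sum of a Poisson($d$) number of independent draws from $\nu$.

**Definition A.1.** A law $\nu$ on $\mathbb R\setminus\{0\}$ is a *$(\rho,\tau)$-solution* if $g\sim\nu$ and $S\sim\Pi\nu$ can be coupled so that $\mathbb P(|1/g+\lambda+S|>\rho)\le\tau$. A law $\mu$ on $\mathbb R$ is *$(M,\rho)$-regular* if $\mu(I)\le M|I|$ for all intervals with $|I|\ge\rho$.

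**Lemma 2 (Approximate recursion).** *There are random variables $B_n(G,\lambda)\ge\int|x|^{1/2}d\nu_n$ with $\sup_n\mathbb EB_n<\infty$ and the following property. For all $B$ and $\tau\in(0,1)$ there is $r_0>0$ such that, if $B_n\le B$, $r\le r_0$, and $q_v\le nr$ for all but $\tau n$ vertices, then $\nu_n$ is an $(r^{1/300},(d+2)\tau)$-solution.*

*Proof.* Let $z=\lambda+i\eta$ with $K=n\eta\in[1,n]$. Let $R(z)=(G-z)^{-1}$, let $R^{(v)}(z)$ be the same resolvent with vertex $v$ deleted, and put $g_v(z)=R_{vv}(z)$. By the Schur complement formula,

$$s_v(z):=-1/g_v(z)-z=\sum_{i,j\sim v}R^{(v)}_{ij}(z).$$

The functions $g_v$ and $s_v$ are Stieltjes transforms of positive measures of mass $1$ and $\deg v$. Kolmogorov's inequality therefore bounds $\mathbb E|g_v(z)|^{1/2}$ and $\mathbb E|s_v(z)|^{1/2}$ uniformly, including at $\eta=0$.

Let $\nu^z$ and $\mu^z$ be the empirical laws of $g_v(z)$ and $s_v(z)$. Let $D(z)$ be the minimum of $\mathbb E(|x-y|\wedge1)$ over couplings of $\mu^z$ and $\Pi\nu^z$. We claim that

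$$\mathbb ED(z)\le CK^{-1/48}. \tag{4}$$

Let $H\ge2$, and let $f:\mathbb C\to[0,1]$ be $CH$-Lipschitz and supported in $|x|\le3H$. Put $\Delta=\int f\,d\mu^z-\int f\,d\Pi\nu^z$. As a function of $(g_v(z))_v$, $\Delta$ is $CH^3$-Lipschitz for the norm $n^{-1}\sum_v|\cdot|$. Let $\Delta'$ and $\nu'$ be the versions of $\Delta$ and $\nu^z$ computed from $(R^{(1)}_{vv}(z))_v$, with a zero in the first coordinate. We have

$$R_{vv}-R^{(1)}_{vv}=R_{v1}^2/R_{11},\qquad \sum_v|R_{v1}|^2=\operatorname{Im}R_{11}/\eta .$$

The two vectors are thus within $1/K$ of each other, and $|\Delta-\Delta'|\le CH^3/K$.

Condition on $\lambda$ and on the graph without vertex $1$. The diagonal part of $s_1(z)$ then has a law within total variation distance $d^2/n$ of $\Pi\nu'$. By Cauchy–Schwarz and the second identity above, the off-diagonal part has mean absolute value at most

$$d^2K^{-1/2}\,n^{-1}\sum_i\big(\operatorname{Im}R^{(1)}_{ii}\big)^{1/2}.$$

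The expectation of this bound is at most $CK^{-1/2}$. By exchangeability,

$$\mathbb E\Delta^2=\mathbb E\Big[\Big(f(s_1(z))-\int f\,d\Pi\nu'\Big)\Delta'\Big]+O(H^3/K)\le CH^3K^{-1/2}.$$

Take $O(H^4)$ such functions, with supports of diameter $O(1/H)$, whose sum is at most one everywhere and equals one on $|x|\le H$. Coupling mass within each support gives

$$D(z)\le C/H+\mu^z(|x|>H)+\sum_f|\Delta_f|.$$

Hence $\mathbb ED(z)\le C(H^{-1/2}+H^{11/2}K^{-1/4})$. The choice $H=2K^{1/24}$ proves (4).

With $s_v=s_v(\lambda)$, define

$$B_n=\frac1n\sum_v\big(|g_v|^{1/2}+|s_v|^{1/2}\big)+\sum_{j\ge0:\,2^j\le n}2^{j/50}D(\lambda+i2^j/n).$$

Its expectation is bounded. Under the hypotheses of the lemma, $r\ge1/n$, so we may choose $K=2^j\in[r^{-1/2}/2,r^{-1/2}]$. Then $D(z)\le2Br^{1/100}$. If $q_v\le nr$, the spectral theorem gives

$$|g_v(z)-g_v|\le\eta\|\psi_v\|^2\le\sqrt r,\qquad |s_v(z)-s_v|\le\eta\, s_v'(\lambda)\le\sqrt r\,(\lambda+s_v)^2 .$$

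The last bound is at most $r^{1/4}$ outside a further fraction $O(Br^{1/16})$ of the vertices.

Now couple successively the empirical law of $s_v$, $\mu^z$, $\Pi\nu^z$ and $\Pi\nu_n$. As $r\to0$, the total error is $O(r^{1/200})$ except with probability $\tau+d\tau+o(1)$. Since $s_v=-1/g_v-\lambda$, this proves the lemma. ∎

The next lemma is a standard $L^2$ estimate for oscillatory integrals.

**Lemma 3 (Smoothing).** *Let $x,y$ be independent with a common $(M,\rho)$-regular law on $[-L,L]$, where $\rho\le1$, and let $|a|\ge2L+3$. Let $V$ be the sum of six independent copies of $-1/(a+x+y)$. There is $\Xi=\Xi(a,L,M)\ge1$ such that*
$$|\mathbb Ee^{i\xi V}|\le|\xi|^{-7/3}\qquad\text{for }\ \Xi\le|\xi|\le\rho^{-11/10}.$$

*Proof.* Let $|\xi|\ge1$ and $M'=M(1+\rho|\xi|)$. Intervals of length $1/|\xi|$ have mass at most $M'/|\xi|$. Put $\Phi(s)=\mathbb Ee^{i\xi/(a+s+y)}$. Bounding the supremum of $|\Phi|^2$ on each such interval by the Sobolev inequality gives

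$$|\mathbb E\Phi(x)|^2\le CM'\int\chi(s)\big(|\Phi|^2+\xi^{-2}|\Phi'|^2\big)\,ds,$$

where $\chi\ge0$ is smooth, equals one on $|s|\le L+1$, and vanishes for $|s|\ge L+2$.

Expand the squares using an independent copy $y'$ of $y$. The phase is $\xi(y'-y)\varphi(s)$, where $\varphi(s)=[(a+s+y)(a+s+y')]^{-1}$ has derivative bounded away from zero. Two integrations by parts bound the integral by $C\,\mathbb E(1+|\xi||y-y'|)^{-2}\le CM'/|\xi|$. Thus

$$|\mathbb E\Phi(x)|\le CM'|\xi|^{-1/2}.$$

For $|\xi|\le\rho^{-11/10}$ we have $M'\le2M|\xi|^{1/11}$. The sixth power of the last bound is then at most $(CM)^6|\xi|^{-27/11}$, and $27/11>7/3$. ∎

**Lemma 4 (Regularity of approximate solutions).** *Fix a transcendental $\lambda$ and $B<\infty$. There are $M\ge2$ and $\tau_0>0$ with the following property. Every $(\rho,\tau_0)$-solution $\nu$ with $\rho\le\tau_0$ and $\int|x|^{1/2}d\nu\le B$ satisfies $\nu\ge\mu/M$ for some $(M,\sqrt\rho)$-regular law $\mu$ on $[-M,M]$.*

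*Proof.* Otherwise there are $(\rho_j,1/j)$-solutions $\nu_j$, with $\rho_j\le1/j$ and the stated moment bound, for which the conclusion fails with $M=j$. Pass to a subsequence along which $\nu_j\to\nu$ weakly.

Let $T\nu$ be the law of $-1/(\lambda+S)$ for $S\sim\Pi\nu$, with the convention $-1/0=0$. The couplings in Definition A.1 are tight, and any limit satisfies $g(\lambda+S)=-1$. Hence $T\nu=\nu$ and $\lambda+S\ne0$ almost surely.

Write $\nu_j'\approx\nu_j$ if the two laws can be coupled with difference $O_p(\rho_j)$. Since $g$ and $1/(\lambda+S)$ are tight, $T\nu_j\approx\nu_j$. For the same reason, the class of sequences $\nu'_j\approx\nu_j$ is closed under $T$. It is also closed under mixtures.

*Step 1: a component of the limit with Fourier decay.* Consider a Poisson($d$) Galton–Watson tree, with survival probability $\vartheta>0$. On a finite tree, give each vertex the value $-1/(\lambda+\text{sum of its children's values})$. Let $\nu_f$ be the law of the root value restricted to extinction. Since $\nu=T^l\nu$ for all $l$, we have $\nu\ge\nu_f$. Write $\nu=\nu_f+\vartheta\nu_\infty$.

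Split the Poisson summands in $T\nu$ into these two types. The event that none has the second type contributes exactly $\nu_f$. On its complement, single out one summand of the second type. This shows that $\nu_\infty$ is invariant under $g\mapsto-1/(\lambda+V+g)$, where $V$ is the sum of the other summands and is independent of $g$.

We have $\mathbb E|V|^{1/2}<\infty$. Also $V$ is not constant, because it includes an independent Poisson number of terms $-1/\lambda$. The map has matrix $A_{\lambda+V}$, where

$$A_t=\begin{pmatrix}0&-1\\1&t\end{pmatrix}.$$

For $t\ne t'$, the matrices $A_t^{-1}A_{t'}$ and $A_{t'}A_t^{-1}$ are nontrivial upper and lower unipotent matrices. They generate a Zariski dense subgroup.

By Li's theorem, $\nu$ dominates a positive multiple of a compactly supported law $\mu_0$ such that $|\hat\mu_0|^{k}$ is integrable for some integer $k$. A Skorokhod coupling then gives $c_0>0$ and laws $\mu_{0,j}\to\mu_0$, with a common compact support, such that $\nu_j\ge c_0\mu_{0,j}$ for large $j$.

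*Step 2: induction on the scale.* Fix $L$ with $\nu_j([-L,L])\ge1-\vartheta/8$ for all $j$. Say that $\mathcal P_j(\rho)$ holds if $\nu_j\ge(\vartheta/2)\mu$ for some $(M,\rho)$-regular law $\mu$ on $[-L,L]$. Clearly $\mathcal P_j(1/2)$ holds for any $M\ge2$. We will choose $M$ so that, for all large $j$ and all $\rho\le1/2$,

$$\mathcal P_j(\rho)\ \Longrightarrow\ \mathcal P_j\big(\max\{\rho^{11/10},\sqrt{\rho_j}\}\big). \tag{5}$$

Iterating gives $\mathcal P_j(\sqrt{\rho_j})$ for all large $j$, which is a contradiction.

Choose an integer $\ell\ge0$ such that $a=\lambda-\ell/\lambda$ satisfies $|a|\ge2L+3$. Given $\mu$ as in $\mathcal P_j(\rho)$, let $U$ be the sum of the variable $V$ of Lemma 3 and $k$ independent draws from $\mu_{0,j}$. The variable $U$ is bounded independently of $M$, $\mu$ and $j$. Once $j$ is large in terms of $M$,

$$\int_{|\xi|\le\rho^{-11/10}}|\mathbb Ee^{i\xi U}|\,d\xi\le\int_{|\xi|\le\Xi}|\hat\mu_{0,j}|^k+\int_{|\xi|\ge1}|\xi|^{-7/3}\le\int|\hat\mu_0|^k+3 .$$

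By Esseen's inequality, $U$ is $(C_1,\rho^{11/10})$-regular, where **$C_1$ does not depend on $M$**.

Put $\nu_j'=(\nu_j+T\nu_j)/2$ and $\nu_j''=(\nu_j+T\nu_j')/2$. The law $\nu_j'$ dominates fixed multiples of $\mu$ and of the point mass at $-1/\lambda$. So $\nu_j''$ dominates fixed multiples of $\mu_{0,j}$ and of the law of $-1/(a+x+y)$. Therefore $\Pi\nu_j''\ge c_1\operatorname{Law}(U)$, where $c_1>0$ is independent of $M$, $\mu$ and $j$.

Grow the Galton–Watson tree to depth $h$. Give each vertex at depth $h$ the value $-1/(\lambda+S)$, with independent $S\sim\Pi\nu_j''$, and compute the other values recursively. The root value $g^*$ has law $T^{h+1}\nu_j''\approx\nu_j$. The joint law of all the values does not involve $\mu$, $\rho$ or $M$, and it is tight in $j$.

We can mark the vertices at depth $h$ independently with probability $c_1$, so that a marked vertex has $S\sim\operatorname{Law}(U)$. Choose $h$ so that a marked vertex exists with probability at least $7\vartheta/8$.

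Take the first marked vertex, and condition on everything except its $S$. Unless a denominator vanishes, which has probability $o(1)$, $g^*$ is a Möbius function of this $S$. Its matrix is a product of $h+1$ matrices $A_t$ whose parameters are determined by values off the path to the root. By tightness, these parameters are bounded by a fixed constant except with probability $\vartheta/8$.

When they are so bounded, the Möbius map shrinks distances between points of the range of $U$ by at most a fixed factor $C_2\ge1$. We obtain an event $\mathcal A$ of probability at least $3\vartheta/4-o(1)$ such that

$$\mathbb P(g^*\in I,\ \mathcal A)\le C_1C_2|I|\qquad\text{for }|I|\ge\rho^{11/10}.$$

Finally, couple $g^*$ with $g\sim\nu_j$, and intersect $\mathcal A$ with the events $|g-g^*|\le\sqrt{\rho_j}$ and $|g|\le L$. For large $j$ the intersection has probability at least $\vartheta/2$. The conditional law of $g$ on it proves (5) with $M=\max\{2,6C_1C_2/\vartheta\}$. The constant $C_2$ and the $o(1)$ terms are independent of $\mu$, $\rho$ and $M$, so this choice is not circular. ∎

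Consider a finite rooted forest in which some vertices carry real inputs. Give each vertex $a$ the *value*

$$h_a=-1\big/\big(\lambda+\text{inputs at }a+\text{values of the children of }a\big).$$

The *output* of the forest is the sum of the values of its roots.

**Lemma 5 (A smoothing forest).** *Given $\lambda\neq0$ and $M\ge2$, there are a finite forest with $m$ inputs and constants $c_*,C_*>0$ with the following properties. Let $r$ be sufficiently small, and let the inputs be i.i.d. with an $(M,r^{1/600})$-regular law on $[-M,M]$. Write $\Theta$ for the output.*

*(a) Leaves without inputs have value $-1/\lambda$, and all other vertices have $|h_a|\le1$.*

*(b) Conditionally on any two inputs, $\mathbb P(\Theta\in I)\le C_*|I|$ whenever $|I|\ge r$.*

*(c) There is an interval $I_0\subset[-8,8]$ of length $c_*$ such that $\mathbb P(\Theta\in I)\ge c_*|I|$ for all $I\subset I_0$ with $|I|\ge C_*r$.*

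*Proof.* Choose $\ell$ with $|\lambda-\ell/\lambda|\ge2M+3$. A level-$1$ block has six roots, each with $\ell$ leaf children and two inputs. A level-$(i+1)$ block has six roots, each having as children $\ell$ leaves and the roots of two level-$i$ blocks. Every root has value at most $1/3$ in absolute value. Thus block outputs lie in $[-2,2]$, and (a) holds.

Apply Lemma 3 and Esseen's inequality repeatedly. The output of a level-$i$ block has characteristic function bounded by $C_i(1+|\xi|)^{-7/3}$ for $|\xi|\le r^{-1.1^i/600}$. For $i=68$ this range includes $|\xi|\le1/r$. Take three blocks of level $68$. Fixing two inputs leaves one block untouched, which gives (b).

For (c), add to $\Theta$ an independent variable $r\zeta$, where $\zeta$ has characteristic function $(1-|\xi|)_+$. The sum has a $C$-Lipschitz density, and it lies in $[-7,7]$ with probability at least $1/2$. Its density is therefore at least $1/56$ on an interval $I_0$ of fixed length.

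Apply this to the middle third of $I\subset I_0$, and use (b):

$$|I|/168\le\mathbb P(\Theta\in I)+C|I|\,\mathbb P\big(|\zeta|>|I|/(3r)\big).$$

The last term is at most $|I|/336$ when $|I|/r$ is large. ∎

**Completion of the proof of Proposition 1(i).** Fix a transcendental $\lambda$ and a constant $B$. Let

$$\mathcal E=\{\|R\|_F\le\epsilon n,\ B_n\le B\}.$$

We show that, for all small $\epsilon$,

$$\limsup_{n\to\infty}\mathbb P(\mathcal E\mid\lambda)\le C\epsilon. \tag{6}$$

Constants may depend on $(d,\lambda,B)$, but not on $\epsilon$ or $n$. Take $M,\tau_0$ from Lemma 4 and $m,c_*,C_*$ from Lemma 5. Choose $\tau>0$ with

$$(d+2)\tau\le\tau_0,\qquad (m+2)^2M^2C_*\tau\le c_*/2 .$$

In Steps 1–3, $G$ is a fixed graph in $\mathcal E$.

*Step 1: choosing a scale.* Put $t(u,u)=\infty$, and for $u\ne v$ put

$$t(u,v)=\max\{|R_{uv}|,\ q_u/(\epsilon n),\ q_v/(\epsilon n)\}.$$

Call an ordered pair $(u,v)$ *dominant* if, with $r=t(u,v)$, the following hold:

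- $q_u\ge q_v$, $\ r\le\sqrt\epsilon$, and $|g_u|\le L_1$;
- for independent uniform vertices $x,x'$, each of $t(x,x')$, $t(u,x)$ and $t(v,x)$ exceeds $r$ with probability at most $\tau$.

For a suitable constant $L_1$, there are at least $cn^2$ dominant pairs. To see this, sample $N_0$ independent uniform vertices and take a pair maximizing $t$. The probability that this pair violates the second condition is at most $N_0^2(1-\tau)^{N_0/2-2}$. This is at most $1/4$ for a large fixed $N_0$.

On $\mathcal E$, the mean of $t(x,x')1\{x\ne x'\}$ is at most $4\epsilon$ for large $n$, and $\nu_n(|g|>L_1)\le B/\sqrt{L_1}$. Choose $L_1$ large, then $\epsilon$ small, then $n$ large. The maximizing pair, suitably ordered, then satisfies the first condition with probability at least $3/4$. A union bound over sample pairs shows that dominant pairs have density at least $1/(2N_0^2)$.

Fix a dominant pair. All but $\tau n$ vertices satisfy $q_x\le\epsilon nr\le nr$. By Lemmas 2 and 4, there is a distribution on vertices, with point masses at most $M/n$, under which $g_x$ is $(M,r^{1/600})$-regular and lies in $[-M,M]$.

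Draw $x_1,\dots,x_m$ independently from this distribution, and use the $g_{x_i}$ as inputs in Lemma 5. Let $I\subset I_0$ with $|I|\ge C_*r$. By (b) and the choice of $\tau$, the probability that $\Theta\in I$ and some pair among $u,v,x_1,\dots,x_m$ has $t>r$ is at most $c_*|I|/2$. By (c), at least $c|I|n^m$ tuples therefore satisfy

$$\Theta\in I,\qquad |g_{x_i}|\le M,\qquad t\le r\ \text{ on all pairs among }u,v,x_1,\dots,x_m. \tag{7}$$

In particular, these $m+2$ vertices are distinct.

*Step 2: attaching a resonant tree.* Fix a constant $\Lambda\ge10m+10$ with $\Lambda^2\ge C_*$.

A leaf has value $-1/\lambda$. The center of a star with $n_0>\lambda^2$ leaves has value $\lambda/(n_0-\lambda^2)$. These two numbers have opposite signs and irrational ratio. Their combinations with nonnegative integer coefficients are therefore dense in $\mathbb R$. We call such leaves and stars *tuning trees*.

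Build a tree of new vertices with root $w$. The children of $w$ are the roots of the forest in Lemma 5, a vertex $y$, and some tuning trees. Give $y$ the input $g_u$, together with tuning trees chosen so that $h_y\in[\Lambda,2\Lambda]$. Choose the tuning trees at $w$, with total value $\varsigma$, so that $z_0=-\lambda-h_y-\varsigma$ lies in the middle third of $I_0$. Since $|g_u|\le L_1$, a finite list of tunings suffices. The tree thus has $k\le k_{\max}$ vertices, where $k_{\max}$ is a constant.

Take $I=z_0+[\Lambda^2r,2\Lambda^2r]$, which lies in $I_0$ when $\epsilon$ is small, and take a tuple satisfying (7). Join $y$ to $u$, and join the vertex carrying the $i$-th input to $x_i$. Let $R^+$ be the resolvent of the enlarged graph at $\lambda$.

For a new vertex $a$, put $\chi_a=e_a-\sum_x\psi_x$, where the sum is over the old neighbors of $a$. Padding with zeros, block inversion gives

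$$R^+=R+\sum_{a,b}(K^{-1})_{ab}\,\chi_a\chi_b',\qquad K=K_0+K_1 .$$

Here $K_0$ is the adjacency matrix of the new tree, minus $\lambda I$, minus the diagonal matrix of input sums. The matrix $K_1$ collects the terms $-R_{xx'}$ for distinct $x,x'\in\{u,x_1,\dots,x_m\}$. It has norm $O(r)$, and its row at $w$ is zero.

Let $K^\circ$ and $K_0^\circ$ be obtained by deleting row and column $w$. Eliminating from the leaves upward in $K_0^\circ$ produces the pivots $1/h_a$, which are bounded away from zero. The entries of $K_0^\circ$ are bounded. So $(K_0^\circ)^{-1}$ is bounded, and for small $\epsilon$ so is $(K^\circ)^{-1}$.

Let $\mathbf b$ indicate the children of $w$. Then

$$K^{-1}=(K^\circ)^{-1}+\omega\omega'/\kappa,\qquad \omega=e_w-(K^\circ)^{-1}\mathbf b,\qquad \kappa=-\lambda-\mathbf b'(K^\circ)^{-1}\mathbf b .$$

Write $\omega^0,\kappa_0$ for these quantities when $K_1$ is set to zero. We have $\kappa_0=z_0-\Theta$. The entry $\omega^0_a$ is the product of the numbers $-h_b$ along the path from $w$ to $a$, omitting $w$. Hence $|\omega^0_y|\in[\Lambda,2\Lambda]$, while $|\omega^0_a|\le1$ at the other vertices that carry inputs.

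Expanding in $K_1$ gives $\omega=\omega^0+O(r)$ and

$$|\kappa-\kappa_0|\le|(\omega^0)'K_1\omega^0|+O(r^2)\le(m^2+4m\Lambda)r+O(r^2).$$

Since $m^2+4m\Lambda\le\Lambda^2/2$, for small $\epsilon$ we get

$$\Lambda^2r/3\le|\kappa|\le3\Lambda^2r .$$

*Step 3: the effect of the resonance.* Put $Q=\epsilon nr\ge1$ and $\phi=\sum_a\omega_a\chi_a$. By (7), $\|\chi_a\|\le C\sqrt Q$ and $|\chi_a(v)|\le Cr$. The formulas of Step 2 then give

$$R^+e_w=\phi/\kappa,\qquad \|R^+\|_F\le C\epsilon n,\qquad \|R^+e_v\|\le C\sqrt Q .$$

Since $q_u\ge q_v$, one of the following cases holds.

- If $r=|R_{uv}|$, then $|\phi(v)|\ge(\Lambda-1)r-2mr\ge r$. Thus $|R^+_{vw}|\ge c$.
- If $Q=q_u$, then $\|\chi_y\|=\sqrt Q$. Restricting $\phi$ to $y$ and the old vertices gives $\|\phi\|\ge(\Lambda-1-2m)\sqrt Q\ge\sqrt Q$. Thus $\|R^+e_w\|^2\ge cQ/r^2$.

In both cases,

$$\Psi(v,w):=\frac{(R^+_{vw})^2}{\|R^+e_v\|^2}+\frac{\|R^+e_w\|^2}{\|R^+\|_F^2}\ \ge\ \frac{c}{\epsilon nr}. \tag{8}$$

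*Step 4: exchangeability.* For each $k\le k_{\max}$, extend $G$ to an Erdős–Rényi graph on $n+k$ vertices with the same link probability. Define $\Psi$ for this graph as in (8). Identically, $\sum_w\Psi(v,w)=2$ for every $v$.

Let $\mathcal H_k$ be the event that the $k$ new vertices induce a connected graph and all have degree at most $k+m+1$. Any given vertex is the first entry of only boundedly many ordered $k$-tuples with this property. Exchangeability therefore gives

$$n^k\,\mathbb E\Big[1_{\mathcal H_k}\sum_v\Psi(v,n+1)\Big]\le Cn . \tag{9}$$

Now condition on $G\in\mathcal E$. Each dominant pair supplies at least $crn^m$ tuples satisfying (7). Each tuple prescribes $k+m$ edges touching the new vertices, with $w=n+1$. These are exactly the edges present at the new vertices with probability at least $cn^{-k-m}$, and in that case $\mathcal H_k$ holds. For fixed $v$ and $k$, a given edge set arises from at most $(m+1)!$ choices of $(u,x_1,\dots,x_m)$.

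By (8), the left side of (9), summed over $k$, is at least

$$\mathbb P(\mathcal E\mid\lambda)\cdot cn^2\cdot\frac1{\epsilon n}.$$

This proves (6).

*Step 5: from the resolvent to eigenvalues.* Integrate over $\lambda$ using the reverse Fatou lemma, let $\epsilon\to0$, and then let $B\to\infty$. We obtain

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb P(\|R\|_F\le\epsilon n)=0 .$$

The eigenvalues farther than $K/n$ from $\lambda$ contribute at most $Cn^2/K$ in expectation to $\|R\|_F^2=\sum_j(\lambda_j-\lambda)^{-2}$. Hence $\operatorname{dist}(\lambda,\operatorname{spec}G)=O_p(1/n)$.

For fixed $i$ and $K$, the law of $\lambda+3iK/n$ converges in total variation to that of $\lambda$. Applying the last bound at these shifted points gives any prescribed number of distinct eigenvalues within $O_p(1/n)$ of $\lambda$. ∎

### A.3 Proofs of Propositions 2–4

The vector $\mathbf u$ is a combination of $\iota$, $X$ and $\varepsilon$ with bounded coefficients. Apply Lemma 1 conditionally on $(G,X,\varepsilon)$. For any vector $x$ depending only on these variables,

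$$x'R\mathbf u=O_p(\sqrt n\,\|x\|),\qquad \|R\mathbf u\|=O_p(\sqrt{nN}). \tag{10}$$

By (2) and (10), $\|P_WR\mathbf u\|$ and $\|PGY\|$ are $O_p(\sqrt n)$. Likewise, $\varepsilon'M_WGY$, $\varepsilon'\bar MGY$ and $\|M_WGY\|$ are $O_p(n)$.

Suppose $d>1$, and let $v_*$ be a basis eigenvector whose eigenvalue is nearest to $\lambda$. Given $(G,X,\beta)$, the variable $v_*'\mathbf u$ is normal with variance $\sigma^2$. Proposition 1 therefore gives $n/|v_*'R\mathbf u|=O_p(1)$. Using (2) again,

$$\frac n{|v_*'M_WGY|}=O_p(1),\qquad \frac n{\|\bar MGY\|}=O_p(1). \tag{11}$$

**Proof of Proposition 2(i).** The bound $F=O_p(1)$ follows from (11) and $\|PGY\|=O_p(\sqrt n)$.

The cosine of the angle between $\bar M\varepsilon$ and $\bar MGY$ is $o_p(1)$. Also $M_W(Y-bGY)=M_W\varepsilon+(\beta-b)M_WGY$. It follows that, with probability tending to one,

$$\sup_b AR(b)\le4\max\{AR(\beta),\,kF\}.$$

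The event $\|P\varepsilon\|^2\le c\sigma^2/8$ has probability tending to some $p>0$. On it, $AR(\beta)\le c/4$ apart from an event of vanishing probability. Choose $K$ so that, with limiting probability at least $p/2$, this event holds together with the following two: $\|PGY\|\le K\sqrt n$, and at least $2k+4$ eigenvalues lie within $K/n$ of $\lambda$.

In the span of the corresponding eigenvectors, choose a unit vector $e$, depending on $(G,X,\beta)$, such that $Pe=PRe=P_WRe=0$. These are at most $2k+3$ linear conditions. Put $\xi=e'\varepsilon$, and condition on $(G,X,\beta,\varepsilon-\xi e)$.

The three events above do not depend on $\xi\sim N(0,\sigma^2)$. By (2), $\bar MGY$ is affine in $\xi$, with slope $-\lambda^2Re-\lambda\bar Me$. For large $n$ this slope has norm at least $n/(2K)$. So, for one of the two signs of $\xi$, we have $\|\bar MGY\|\ge|\xi|n/(2K)$.

With conditional probability at least $\mathbb P(\xi>t)$, it follows that $kF\le4K^4/t^2$. Taking $t$ large makes this at most $c/4$. ∎

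**Proof of Proposition 2(ii).** By (3) and (10), $\|M_WGY\|=o_p(n)$. Also $\|Z\|^2=O_p(n)$, and

$$F\ge(n-4)\frac{(Z'M_WGY)^2}{\|Z\|^2\,\|M_WGY\|^2}.$$

It suffices to show that $Z'M_WGY/n$ has a limit in probability that is almost surely nonzero.

The graph converges locally to a Poisson($d$) Galton–Watson tree, which is almost surely finite. The law of large numbers over components gives $W'W/n\to_p\operatorname{diag}(1,\sigma_x^2,d\sigma_x^2)$ and $W'Z/n\to_p0$. Hence $\|P_WZ\|=o_p(\sqrt n)$. By (2) and (10),

$$Z'M_WGY=-\lambda^2Z'R\mathbf u+o_p(n).$$

Let $A$ be the adjacency matrix of the limiting tree and $o$ its root. Define the finite real measure

$$\tau(\cdot)=\mathbb E\langle A^{(2)}e_o,\,1_{(\cdot)}(A)e_o\rangle .$$

Let $\tau_l$ be the same expectation restricted to trees with at most $l$ vertices. Then $\tau_l\to\tau$ in total variation.

The contribution of components with at most $l$ vertices to $Z'R\mathbf u/n$ converges in probability to $(\gamma+\delta\lambda)\sigma_x^2S_{\tau_l}(\lambda)$. By Lemma 1, the contribution of the other components vanishes in probability as $n\to\infty$ and then $l\to\infty$. Kolmogorov's inequality now gives

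$$Z'R\mathbf u/n\to_p(\gamma+\delta\lambda)\,\sigma_x^2\,S_\tau(\lambda+i0).$$

Since $\int s^2d\tau=d^2$, the function $S_\tau$ is not identically zero on the upper half-plane. By the Luzin–Privalov uniqueness theorem, its nontangential boundary values are nonzero almost everywhere. Finally, $\gamma+\delta\lambda\neq0$ almost surely. ∎

**Proof of Proposition 3.** We have $\hat\beta-\beta=\varepsilon'M_WGY/\|M_WGY\|^2$. Part (i) follows from (10) and (11).

For (ii) and (iii), let $h_n>0$ be deterministic with $h_n\sqrt{nN}\to_p0$. This holds for $h_n=a_n/n$. If $d\le1$, then by (3) it also holds for $h_n=K/n$ with any fixed $K$. We show that $\mathbb P(|\tilde\beta-\beta|\le h_n)\to0$.

Let $\mathbb P_b$ be the law of $Y$ given $(G,X)$ when the peer effect is $b$. Put $H=G(I-\beta G)^{-1}=-\lambda(I+\lambda R)$. If $|t|\,\|H\|_2\le1/2$, the Gaussian likelihood gives

$$\begin{aligned}
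\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_{\beta+t})&=-\log\det(I-tH)-t\operatorname{tr}H+\frac{t^2}2\Big(\|H\|_F^2+\frac{\|HW\theta\|^2}{\sigma^2}\Big)\\
&\le2t^2\Big(\|H\|_F^2+\frac{\|HW\theta\|^2}{\sigma^2}\Big).
\end{aligned}$$

Since $\|W\theta\|=O_p(\sqrt n)$, Lemma 1 shows that both norms are $O_p(\sqrt{nN})$. So for each fixed $i$, the total variation distance between $\mathbb P_\beta$ and $\mathbb P_{\beta+3ih_n}$ is $o_p(1)$.

Let $p(b)=\mathbb P_b(|\tilde\beta-b|\le h_n)$. The events involved at $b=\beta+3ih_n$ are disjoint for different $i$. Hence, for fixed $m$,

$$\sum_{i=1}^mp(\beta+3ih_n)\le1+o_p(1).$$

The law of each $\beta+3ih_n$ converges in total variation to that of $\beta$. Taking expectations gives $m\,\mathbb Ep(\beta)\le1+o(1)$. Since $m$ is arbitrary, the claim follows. ∎

**Proof of Proposition 4.** (i) The vector $e(\beta)=M_W\varepsilon$ has a uniformly distributed direction in a space of dimension at least $n-3$. By the standard bound for spherical caps, the $j$-th inequality defining $\mathcal C$ fails with probability at most $2e^{-c_j^2/2}=\alpha_0/(2j^2)$. These bounds sum to less than $\alpha_0$.

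(ii) For a large constant $K$, the following all hold with limiting probability as close to one as desired:

- the eigenvalue of $v_*$ is within $K/n$ of $\lambda$;
- $|v_*'M_WGY|\ge n/K$ and $|v_*'M_W\varepsilon|\le K$;
- $\|\varepsilon\|\le K\sqrt n$ and $\|M_WGY\|\le Kn$;
- for every $h>0$, at most $Knh$ eigenvalues lie within $h$ of $\lambda$.

The first three follow from Proposition 1, (10), (11) and the normality of $\varepsilon$. The last is the Hardy–Littlewood maximal inequality for the eigenvalue counting measure.

Work on this event. Take any $b$ with $s=n|b-\beta|\ge2K^2$. Then $|v_*'e(b)|\ge s/(2K)$ and $\|e(b)\|\le K(\sqrt n+s)$. Hence

$$\sqrt{n-3}\,\frac{|v_*'e(b)|}{\|e(b)\|}\ge c\min\{s,\sqrt n\}. \tag{12}$$

Let $j$ be the position of $v_*$ in the list for $b$. If $s\le\sqrt n$, then $|1/b-\lambda|\le Cs/n$. All eigenvalues preceding $v_*$ then lie within $Cs/n$ of $\lambda$, so $j\le Cs$. If $s>\sqrt n$, we use $j\le n$. In both cases,

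$$c_j\le C\sqrt{\log(2+\min\{s,\sqrt n\})}.$$

Comparing with (12) gives a constant $s_0$ such that, for large $n$, every $b$ with $s\ge s_0$ lies outside $\mathcal C$.

(iii) Apply Proposition 3(ii) to a point selected from the confidence set. ∎
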